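# Spectral Regularization Algorithms without Symmetry: Stability, Consistency, and Optimal Rates

Claude

*Autonomous unpublished manuscript*

We analyze spectral regularization applied directly to the Gram matrix of a bounded kernel that need be neither symmetric nor positive. The $m$ samples are i.i.d., the noise has bounded variance, and $L$ denotes the integral operator. For $\lambda_m\to0$ with $m\lambda_m^2/\log m\to\infty$, we prove that the kernel ridge formula converges for all square integrable targets if and only if $\lambda_m(\lambda_m+L)^{-1}$ is eventually bounded. The logarithm cannot be removed. Under resolvent bounds we obtain a first-order expansion for holomorphic filters. If the resolvent bound holds for all small $\lambda$ and the singular values have order $j^{-1/p}$, iterated ridge is minimax optimal under every prior condition of order $r$ with $2r+p>2$. For the class of kernels with positive semidefinite symmetric part, we find the exact consistency threshold and the exact worst-case rate for all $r>0$ and $0<p<2$.

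## 1. Introduction

This paper asks what a kernel must satisfy for spectral regularization to learn.

Let $X$ be a standard Borel space and let $\rho$ be a distribution on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. We always assume
$$f_\rho\in L^2:=L^2_{\rho_X},\qquad \operatorname{Var}(y\mid x)\le\sigma^2. \tag{1.1}$$
The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, is i.i.d., and $\varepsilon_i=y_i-f_\rho(x_i)$. Spaces are complexified when necessary, and $\|\cdot\|$ denotes the $L^2$ norm or an operator norm.

The kernel is any measurable function $K:X\times X\to[-1,1]$. Put
$$Lf(x)=\int K(x,t)f(t)\,d\rho_X(t),\qquad T=\frac1m\big(K(x_i,x_j)\big)_{i,j=1}^m .$$
The singular values $s_1\ge s_2\ge\cdots$ of $L$ satisfy $\sum s_j^2\le1$. The spectral algorithm with filter $g_\lambda$ is
$$f_{\mathbf z}^\lambda=\frac1m\sum_{j=1}^m\big[g_\lambda(T)\mathbf y\big]_j\,K(\cdot,x_j). \tag{1.2}$$
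When $g_\lambda(w)=(w+\lambda)^{-1}$ we call (1.2) the *ridge formula*.

For Mercer kernels, (1.2) is the algorithm studied by Zhu and Sun [1] and by Bauer et al. [2]. Optimal rates in that setting were established in [3–6], and sharp risk asymptotics in [7, 8]. This theory places $L$ and its empirical version in one reproducing kernel Hilbert space, where both are self-adjoint. For a general kernel there is no such space, and $L$ may have no eigenvalues at all. Existing treatments of indefinite or asymmetric kernels restore symmetry by combining $T$ with $T^*$ [9–11]. We know of no earlier statistical theory for (1.2) itself with a general nonsymmetric kernel.

Our starting point is the filter $t/(t^2+\lambda)$ of coefficient regularization, for which Zhu and Sun enlarged the definition in [2]. It equals $\operatorname{Re}(t+i\sqrt\lambda)^{-1}$, a resolvent taken off the real axis. This suggests basing the theory on resolvents alone. Define
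$$M(\lambda)=\|\lambda(\lambda+L)^{-1}\|,$$
with value $\infty$ if the inverse does not exist. We call $L$ *stable* if $\limsup_{\lambda\downarrow0}M(\lambda)<\infty$. Bounds of this kind underlie Lavrentiev regularization of deterministic equations [12].

**Definition 1.1.** Let $0<\lambda\le1$, $B\ge1$, and $q_\lambda(w)=1-wg_\lambda(w)$. We call $g_\lambda$ a *regularization of $L$ with constant $B$* if it is holomorphic near the closure of a bounded open set $\Omega\subset\mathbb C$, bounded by finitely many piecewise smooth Jordan curves, such that:

(i) $\Omega$ contains $\{|w|<\lambda/B\}$ and does not contain $-\lambda$;

(ii) $\|w(w-L)^{-1}\|\le B$ for all $w\notin\Omega$;

(iii) $\int_{\partial\Omega}|q_\lambda(w)|\,|dw|\le B\lambda$.

It has *qualification* $\nu\in\mathbb N$ if, in addition,

(iv) $\|q_\lambda(L)L^j\|\le B\lambda^j$ for $j=0,\dots,\nu$.

**Example 1.2.** *Iterated ridge* of order $\nu$ has $q_\lambda(w)=(\lambda/(\lambda+w))^\nu$. The ridge formula is the case $\nu=1$. Suppose $M(\lambda)\le M$ with $M\ge1$, and take
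$$\Omega=\{|w|<2\}\setminus\{|w+\lambda|\le\lambda/(2M)\}.$$
Neumann series give (ii) with constant $3M$, and (i), (iii), (iv) follow by direct computation. Thus $B$ depends only on $M$ and $\nu$.

**Example 1.3.** The kernel is *accretive* if $\sum c_ic_jK(t_i,t_j)\ge0$ for all points $t_i$ and real $c_i$. Equivalently, it is a positive semidefinite kernel plus an arbitrary antisymmetric one. Taking expectations of the quadratic form of $T$ and letting $m\to\infty$ gives $\operatorname{Re}\langle Lu,u\rangle\ge0$. Hence $M(\lambda)\le1$ for every marginal.

For a bounded complex kernel $F$, let $\|F\|_2$ be its norm in $L^2(\rho_X\otimes\rho_X)$, and set
$$\Lambda(F)=\max\Big\{\sup_x\|F(x,\cdot)\|^2,\ \sup_t\|F(\cdot,t)\|^2,\ \sup|F|\Big\},$$
$$V(F)=\|F\|_2^2+\frac1m\int|F(x,x)|^2d\rho_X .$$
If $\zeta\ne0$ and $\zeta+L$ is invertible, then $L(\zeta+L)^{-1}$ has the *equivalent kernel*
$$H_\zeta(x,t)=\frac1\zeta\Big\{K(x,t)-\int K(x,s)\big[(\zeta+L)^{-1}K(\cdot,t)\big](s)\,d\rho_X(s)\Big\}. \tag{1.3}$$

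**Example 1.4.** Let $\rho_X$ be uniform on $[0,1]$. The kernel $\mathbf 1_{\{t\le x\}}$ is accretive, its ridge formula is exponential smoothing, and
$$H_\lambda(x,t)=\lambda^{-1}e^{-(x-t)/\lambda}\mathbf 1_{\{t\le x\}}.$$
For the kernel $(x-t)_+$ we have instead $H_\lambda(x,t)=\omega\sin(\omega(x-t)_+)$, where $\omega=\lambda^{-1/2}$. This operator sends $\cos\omega t$ to $\frac12\omega x\sin\omega x$, so $M(\lambda)\to\infty$. Both integral operators have dense range and spectrum $\{0\}$, but only the first is stable.

We compare (1.2) with the ideal estimator that uses the population operator,
$$f^\circ_\lambda=g_\lambda(L)\Big(Lf_\rho+\frac1m\sum_{i=1}^m\varepsilon_iK(\cdot,x_i)\Big).$$
Its risk satisfies
$$\mathbb E\|f_\lambda^\circ-f_\rho\|^2\le\|q_\lambda(L)f_\rho\|^2+\frac{\sigma^2}m\|g_\lambda(L)L\|_{\rm HS}^2, \tag{1.4}$$
with equality when $\operatorname{Var}(y\mid x)\equiv\sigma^2$.

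**Theorem 1.5.** *Let $g_\lambda$ be a regularization of $L$ with constant $B$. There is $C$, depending only on $B$, with the following property. If $m\ge C\Lambda(H_\lambda)\log m$, there is an event $\mathcal A$, determined by the inputs and of probability at least $1-Cm^{-2}$, on which the spectrum of $T$ lies in $\Omega$, and*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|f_{\mathbf z}^\lambda-f_\lambda^\circ\|^2\big]\le C\,\frac{\Lambda(H_\lambda)}m\Big(\|\lambda(\lambda+L)^{-1}f_\rho\|^2+\frac{\sigma^2V(H_\lambda)}m\Big). \tag{1.5}$$

This expansion leads to a characterization of consistency.

**Theorem 1.6.** *Fix $K$ and $\rho_X$, and let $\lambda_m\to0$ with $m\lambda_m^2/\log m\to\infty$. The following are equivalent.*

(a) *For every $\rho$ with marginal $\rho_X$ satisfying (1.1), the ridge formula is defined with probability tending to one and converges in $L^2$, in probability.*

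(b) $\limsup_mM(\lambda_m)<\infty$.

*In that case $L^2$ is the direct sum of $\ker L$ and $\overline{\operatorname{ran}L}$, and the limit is the component of $f_\rho$ in $\overline{\operatorname{ran}L}$.*

*Moreover, for every positive sequence with $\liminf m\lambda_m^2/\log m=0$, there are $K$ and $\rho_X$ with $\sup_{\lambda>0}M(\lambda)<\infty$ for which (a) fails.*

In particular, (a) holds for all sequences in the stated range exactly when $L$ is stable.

For rates, write $r=k+\alpha$ with $k\ge0$ an integer and $0<\alpha\le1$. Our prior condition is
$$f_\rho=L^k(LL^*)^{\alpha/2}h,\qquad\|h\|\le R. \tag{1.6}$$
For Mercer kernels this is the usual condition $f_\rho=L^rh$.

Fix $R,\sigma>0$. An algorithm *attains the rate* $a_m$ on a class if its squared $L^2$ error is $O_{\mathbb P}(a_m)$ uniformly on that class. The rate is *optimal* if there is $c>0$ such that, for all large $m$, every estimator has squared error at least $ca_m$ with probability at least $1/4$ on some member of the class.

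**Theorem 1.7.** *Fix $K$ and $\rho_X$ such that $L$ is stable and $s_j\asymp j^{-1/p}$, where $0<p<2$. Suppose $2r+p>2$, which holds for all $r\ge1$. Then iterated ridge of order $\nu\ge r$, with $\lambda=m^{-1/(2r+p)}$, attains the rate $m^{-2r/(2r+p)}$ under (1.6). This rate is optimal, even among estimators that know $\rho_X$.*

Thus, for polynomially decaying singular values, the condition needed for mere consistency already gives minimax optimality. For accretive kernels we can remove the logarithm and treat the remaining exponents.

**Theorem 1.8.** (i) *Let $\lambda_m\to0$. The ridge formula converges to $f_\rho$ in probability, for every accretive kernel and every $\rho$ with $f_\rho\in\overline{\operatorname{ran}L}$, if and only if $\liminf m\lambda_m^2>0$.*

(ii) *Let $r>0$ and $0<p<2$. Over all accretive kernels and all $\rho$ satisfying (1.6) and $s_j\le j^{-1/p}$, suitably tuned iterated ridge attains the rate*
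$$m^{-2r/\max\{2,\,2r+p\}} .$$
*For one fixed antisymmetric kernel, this rate is optimal when $\rho_X$ is unknown.*

Several of our tools have precedents. Contour integrals were used for Mercer kernels in [7]. Using uniform boundedness to deduce stability from convergence goes back to Lax and Richtmyer [13]. Inverting a perturbation whose square is small is the device of the Brakhage–Anselone theory [14]. Lemma 2.2 adapts the decoupling argument for random principal submatrices [15], and Proposition 3.1 follows the leave-one-out approach of [16]. The main step here is to apply the squaring device to the equivalent kernel, on a space that carries the population and the sample together.

Section 2 contains the sampling lemmas. Section 3 proves the expansion and the consistency results, and Section 4 derives the rates.

## 2. Some Lemmas

Give $\mathbb C^m$ the norm $\|c\|_m^2=m^{-1}\sum|c_i|^2$, and put
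$$\mathcal L=L^2\oplus\mathbb C^m,\qquad J(u,c)=(-u,c).$$
For a function $u$, write $u_{\mathbf x}=(u(x_i))_i$ and $\tilde u=(u,u_{\mathbf x})$. A bounded kernel $F$ defines an integral operator $L_F$ on $L^2$ and an operator $\mathbf F$ on $\mathcal L$:
$$\mathbf F(u,c)=\tilde v,\qquad v=\int F(\cdot,t)u(t)\,d\rho_X(t)+\frac1m\sum_jc_jF(\cdot,x_j).$$
Set $(F*G)(x,t)=\int F(x,s)G(s,t)\,d\rho_X(s)$. The operator on $\mathcal L$ associated with $F*G$ is $\mathbf FP_0\mathbf G$, where $P_0(u,c)=(u,0)$.

We use the following inequality from [17, Lemma 1]. It is dimension free, so it passes to separable Hilbert spaces by finite-dimensional approximation.

**Lemma 2.1.** *Let $Y_1,\dots,Y_m$ be i.i.d. vectors with $\|Y_i\|^2\le\kappa$ and $\|\mathbb EY_i\otimes Y_i\|\le1$. For $0<t\le1$,*
$$\mathbb P\Big(\Big\|\frac1m\sum_iY_i\otimes Y_i-\mathbb EY_1\otimes Y_1\Big\|>t\Big)\le4m^2e^{-mt^2/(24\kappa)}.$$

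**Lemma 2.2.** *If $\|L_D\|\le1$, $\Lambda(D)\le\kappa$ and $m\ge120\kappa\log m$, then $\|\mathbf D\|\le15$ with probability at least $1-13m^{-2}$.*

*Proof.* Write $\mathbf D$ in blocks $L_D,D_{01},D_{10},D_{11}$. With $Y_j=D(\cdot,x_j)$, we have $D_{01}D_{01}^*=m^{-1}\sum Y_j\otimes Y_j$, whose mean is $L_DL_D^*$. By Lemma 2.1, $\|D_{01}\|^2\le2$ except with probability $4m^{-3}$. The adjoint kernel gives the same bound for $D_{10}$.

It remains to treat $D_{11}=(D(x_i,x_j)/m)$. Its diagonal has norm at most $\kappa/m\le1$. For $S\subset\{1,\dots,m\}$, let $D^S$ retain only the entries with $i\in S$, $j\notin S$. Fix $S$ and put $\eta(x)=m^{-1/2}(D(x,x_j))_{j\notin S}$. Then
$$\|D^S\|^2=\Big\|\frac1m\sum_{i\in S}\eta(x_i)\otimes\eta(x_i)\Big\|,\qquad
\Big\|\int\eta\otimes\eta\,d\rho_X\Big\|=\Big\|\frac1m\sum_{j\notin S}Y_j\otimes Y_j\Big\|.$$
The last quantity is at most $2$ except with probability $4m^{-3}$.

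Given $x_i$ with $i\in S$, the variables $|D(x_i,x_j)|^2/\kappa^2$, $j\notin S$, are independent, lie in $[0,1]$, and have mean at most $1/\kappa$. Chernoff's inequality gives
$$\mathbb P(|\eta(x_i)|^2>2\kappa)\le e^{-m/(3\kappa)}\le m^{-40}.$$
Now condition on $(x_j)_{j\notin S}$ and apply Lemma 2.1 to $2^{-1/2}\eta\,\mathbf 1_{\{|\eta|^2\le2\kappa\}}$, adding independent copies to obtain $m$ vectors. Altogether, $\mathbb P(\|D^S\|>2)\le9m^{-3}$.

By Markov's inequality, the fraction of sets $S$ with $\|D^S\|>2$ is at most $1/m$, except with probability $9m^{-2}$. We always have $\|D^S\|\le\kappa\le m$. The off-diagonal part of $D_{11}$ is four times the average of the $D^S$, so its norm is then at most $12$. Hence $\|\mathbf D\|\le13+\sqrt2$. ∎

**Lemma 2.3.** *Let $0<\epsilon\le1$ and $m\ge C\epsilon^{-4}\Lambda(F)\log m$, where $C$ is a sufficiently large absolute constant. There is a finite-dimensional space $\mathcal V\subset L^2$ of everywhere defined functions with the following property. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and define $\iota:\mathcal V\to\mathcal L$ by $\iota v=\tilde v$. With probability at least $1-Cm^{-2}$,*
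$$\|\mathbf F-\iota\,\Pi L_F\,\iota^*\|\le\epsilon,\qquad\|\iota^*J\iota\|\le\epsilon. \tag{2.1}$$
*On this event,*
$$\|\mathbf F\|\le3\|L_F\|+1,\qquad\|\mathbf FJ\mathbf F\|\le3\epsilon(1+\|L_F\|)^2. \tag{2.2}$$

*Proof.* Write $\Lambda=\Lambda(F)$ and $\tau=\epsilon/30$. The operator $U(u,v)=L_Fu+L_F^*v$ is an integral operator whose rows have squared norm at most $2\Lambda$. Let $(\mu_j,e_j)$ be the positive eigenpairs of $UU^*=L_FL_F^*+L_F^*L_F$. Then $\sqrt{\mu_j}e_j=Uw_j$ with $w_j$ orthonormal. Use this formula to define $e_j$ pointwise. Bessel's inequality gives
$$\sum_j\mu_j|e_j(x)|^2\le2\Lambda\quad\text{for all }x.$$

Let $\mathcal V$ be spanned by the $e_j$ with $\mu_j>\tau^2$, and let $\phi_x\in\mathcal V$ represent evaluation at $x$. Then
$$\|\phi_x\|^2\le2\Lambda/\tau^2,\qquad\|L_F\phi_x\|^2+\|L_F^*\phi_x\|^2\le2\Lambda. \tag{2.3}$$
Since $\iota^*J\iota=m^{-1}\sum\phi_{x_i}\otimes\phi_{x_i}-I_{\mathcal V}$, Lemma 2.1 gives the second part of (2.1).

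The kernel $F_0(x,t)=\langle L_F\phi_t,\phi_x\rangle$ has $\mathbf F_0=\iota\Pi L_F\iota^*$. By (2.3), its rows and columns have squared norm at most $2\Lambda$, and $|F_0|\le2\Lambda/\tau$. Also
$$\|L_F-\Pi L_F\Pi\|\le\|(I-\Pi)L_F\|+\|L_F(I-\Pi)\|\le2\tau .$$
Thus Lemma 2.2 applies to $D=(F-F_0)/(2\tau)$ with $\kappa=3\Lambda/(2\tau^2)$, and gives the first part of (2.1).

Finally, $\iota^*\iota=2I+\iota^*J\iota$, so $\|\iota\|^2\le3$. Expanding $\mathbf F=\mathbf F_0+(\mathbf F-\mathbf F_0)$ gives (2.2). ∎

**Lemma 2.4.** *Let $\Lambda=\Lambda(F)\le m$ and $b\in L^2$. With an absolute constant $C$,*
$$\mathbb E\|\mathbf FJ\tilde b\|^2\le\frac{6\Lambda}m\|b\|^2,\qquad
\mathbb E\|\mathbf FJ\mathbf F(0,\varepsilon)\|^2\le C\,\frac\Lambda m\,\frac{\sigma^2V(F)}m. \tag{2.4}$$

*Proof.* We have $\mathbf FJ\tilde b=\tilde v$, where
$$v=\frac1m\sum_j\big[F(\cdot,x_j)b(x_j)-L_Fb\big].$$
Independence gives $\mathbb E\|v\|^2\le\Lambda\|b\|^2/m$. In $v(x_1)$, the terms with $j\ne1$ are independent and centered given $x_1$. Hence
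$$\mathbb E|v(x_1)|^2\le\Big(\frac\Lambda m+\frac{2\Lambda^2+2\Lambda}{m^2}\Big)\|b\|^2\le\frac{5\Lambda}m\|b\|^2 .$$
This proves the first bound.

For the second, put
$$Z(x,t)=\frac1m\sum_{l=1}^m\big[F(x,x_l)F(x_l,t)-(F*F)(x,t)\big].$$
The vector $\mathbf FJ\mathbf F(0,\varepsilon)$ represents the function $m^{-1}\sum_j\varepsilon_jZ(\cdot,x_j)$. If $x_0$ is an independent input, its expected squared norm is therefore at most
$$\frac{\sigma^2}m\Big(\mathbb E|Z(x_0,x_1)|^2+\mathbb E|Z(x_2,x_1)|^2+\frac1m\mathbb E|Z(x_1,x_1)|^2\Big). \tag{2.5}$$
In $Z(x_i,x_j)$, the bracketed terms with $l\notin\{i,j\}$ are independent and centered given $x_i,x_j$.

If $i\ne j$, each of them has second moment at most $\Lambda\|F\|_2^2$. There are at most two other terms, each with second moment at most $2(\Lambda^2+\Lambda)\|F\|_2^2$.

If $i=j$, each centered term has second moment at most $\Lambda^2\|F\|_2^2$. The remaining term has second moment at most $2\Lambda^2\int|F(x,x)|^2d\rho_X+2\Lambda\|F\|_2^2$.

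Since $\Lambda\le m$, the parenthesis in (2.5) is at most $C\Lambda V(F)/m$. ∎

Fix a real singular system $Lv_j=s_ju_j$, and define the effective dimension
$$\mathcal N(\lambda)=\sum_j\min\{1,s_j^2/\lambda^2\}.$$

**Lemma 2.5.** *Let $0<\lambda\le1$, $B\ge1$, $M(\lambda)\le B$, and $H=H_\lambda$.*

(i) *We have $\Lambda(H)\le2B^2\lambda^{-2}$ and $\|H\|_2^2\le(1+B)^2\mathcal N(\lambda)$. If $m\lambda^2\ge1$, then $V(H)\le2+3\|H\|_2^2$.*

(ii) *Suppose $\Lambda(H)\le m$, $|\zeta|\ge\lambda/B$, and $\|\zeta(\zeta+L)^{-1}\|\le B$. With $C$ depending only on $B$,*
$$\Lambda(H_\zeta)\le C\Lambda(H),\qquad V(H_\zeta)\le CV(H),\qquad\mathbf H_\zeta=a\mathbf H+\mathbf HW\mathbf H,$$
*for a scalar $|a|\le B$ and an operator $W$ with $\|W\|\le C$.*

*Proof.* By (1.3), the identities $H_\zeta(\cdot,t)=(\zeta+L)^{-1}K(\cdot,t)$ and $H_\zeta(x,\cdot)=(\zeta+L^*)^{-1}K(x,\cdot)$ hold in $L^2$. Consequently, at every point,
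$$K=\zeta H_\zeta+K*H_\zeta=\zeta H_\zeta+H_\zeta*K. \tag{2.6}$$
The rows and columns of $H$ thus have norm at most $B/\lambda$, and $|H(x,t)|\le\lambda^{-1}(1+\|H(\cdot,t)\|)$. Also $\|L_Hv_j\|\le\min\{1+B,Bs_j/\lambda\}$, and $L_H$ vanishes on $\ker L$. These facts give (i).

For (ii), evaluate $H*K*H_\zeta$ in two ways by (2.6), and do the same for $H_\zeta*K*H$. With $a=\lambda/\zeta$, we obtain
$$H_\zeta=aH+(1-a)H*H_\zeta=aH+(1-a)H_\zeta*H. \tag{2.7}$$
Since $\|L_{H_\zeta}\|\le1+B$, each row and column norm of $H_\zeta$ is at most $C$ times the corresponding norm of $H$. Using (2.7) again,
$$|H_\zeta(x,t)|\le B|H(x,t)|+C\|H(x,\cdot)\|\,\|H(\cdot,t)\|.$$
This proves the bounds for $\Lambda$ and $V$. Substituting the second identity of (2.7) into the first gives the last assertion, with
$$W=(1-a)\big(aP_0+(1-a)P_0\mathbf H_\zeta P_0\big).$$
Here $P_0\mathbf H_\zeta P_0=L_{H_\zeta}\oplus0$, so $\|W\|\le C$. ∎

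## 3. Error Analysis

*Proof of Theorem 1.5.* All constants depend only on $B$. Let $\mathcal A$ be the event of Lemma 2.3 for $H=H_\lambda$, with $\epsilon$ to be chosen. If $-\zeta\notin\Omega$, Lemma 2.5 gives
$$\mathbf H_\zeta J\mathbf H_\zeta=(a+\mathbf HW)\,\mathbf HJ\mathbf H\,(a+W\mathbf H).$$
On $\mathcal A$, it follows from (2.2) that $\|\mathbf H_\zeta\|\le C$ and $\|(\mathbf H_\zeta J)^2\|\le C\epsilon$, simultaneously for all such $\zeta$. Choose $\epsilon$ so that $C\epsilon\le1/2$. Then the operator
$$(I+\mathbf H_\zeta J)^{-1}=(I-\mathbf H_\zeta J)\big(I-(\mathbf H_\zeta J)^2\big)^{-1} \tag{3.1}$$
has norm at most $C$.

Suppose $(\zeta+T)c=\mathbf y$, and put $f=m^{-1}\sum c_jK(\cdot,x_j)$. Then $\zeta c=\mathbf y-f_{\mathbf x}$. By (2.6), $\tilde f=\mathbf H_\zeta(f,\zeta c)$, which means
$$(I+\mathbf H_\zeta J)\tilde f=\mathbf H_\zeta(0,\mathbf y). \tag{3.2}$$
If $\mathbf y=0$, this forces $\tilde f=0$ and hence $c=0$. So $\zeta+T$ is invertible, and the spectrum of $T$ lies in $\Omega$.

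For the actual outputs, denote this function $f$ by $\hat f_\zeta$. Set
$$f_\zeta=L_{H_\zeta}f_\rho,\qquad b_\zeta=f_\rho-f_\zeta=\zeta(\zeta+L)^{-1}f_\rho,\qquad\eta_\zeta=\frac1m\sum_i\varepsilon_iH_\zeta(\cdot,x_i).$$
We have $\tilde f_\zeta=\mathbf H_\zeta(f_\rho,0)$ and $\tilde\eta_\zeta=\mathbf H_\zeta(0,\varepsilon)$. By (3.2), the remainder $d_\zeta=\hat f_\zeta-f_\zeta-\eta_\zeta$ satisfies
$$(I+\mathbf H_\zeta J)\tilde d_\zeta=\mathbf H_\zeta J\tilde b_\zeta-\mathbf H_\zeta J\mathbf H_\zeta(0,\varepsilon). \tag{3.3}$$
Moreover, $b_\zeta=(\zeta/\lambda)(\lambda+L)(\zeta+L)^{-1}b_\lambda$, so $\|b_\zeta\|\le C|\zeta|\lambda^{-1}\|b_\lambda\|$. Combining (3.1), (3.3), Lemmas 2.4 and 2.5, and $|\zeta|\ge\lambda/B$, we get
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|d_\zeta\|^2\big]\le C\,\frac{|\zeta|^2}{\lambda^2}\,\frac{\Lambda(H)}m\Big(\|b_\lambda\|^2+\frac{\sigma^2V(H)}m\Big). \tag{3.4}$$

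For $A=L$ or $A=T$, the function $w^{-1}(w-A)^{-1}$ is holomorphic outside $\Omega$ and is $O(|w|^{-2})$ at infinity. Its integral over $\partial\Omega$ vanishes, so Cauchy's formula becomes
$$g_\lambda(A)=\frac1{2\pi i}\int_{\partial\Omega}\frac{q_\lambda(w)}w\,(A-w)^{-1}dw. \tag{3.5}$$
Therefore
$$f_{\mathbf z}^\lambda-f_\lambda^\circ=\frac1{2\pi i}\int_{\partial\Omega}\frac{q_\lambda(w)}w\,d_{-w}\,dw .$$
Minkowski's inequality, (3.4) and condition (iii) prove (1.5). ∎

*Proof of Theorem 1.6.* We write $\lambda=\lambda_m$.

*Stability implies convergence.* By Lemma 2.5, $\Lambda(H_\lambda)\log m/m\to0$ and $V(H_\lambda)/m\to0$. Put $R_m=\lambda(\lambda+L)^{-1}$. Example 1.2 and Theorem 1.5 show that $f_{\mathbf z}^\lambda-(I-R_m)f_\rho\to0$ in probability.

The operators $R_m$ are eventually uniformly bounded, and $LR_m=R_mL=\lambda(I-R_m)\to0$. Thus $R_m\to0$ strongly on $\overline{\operatorname{ran}L}$, while $R_m=I$ on $\ker L$. If $w$ is a weak cluster point of $R_mf$, then $Lw=0$ and $f-w\in\overline{\operatorname{ran}L}$. This proves the direct sum decomposition and identifies the limit.

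*Convergence implies stability.* Let $U_mu$ be the ridge output for the data $y_i=u(x_i)$, set equal to zero if $\lambda+T$ is singular. This is a continuous linear map from $L^2$ to the space of random elements of $L^2$, with the topology of convergence in probability. By (a), applied to real and imaginary parts, $(U_mu)_m$ is bounded in probability for each $u$. The Banach–Steinhaus theorem [18, Theorem 2.6] makes the maps $U_m$ equicontinuous. Hence $(U_mu_m)_m$ is bounded in probability for every sequence of unit vectors $u_m$.

Suppose (b) fails. Along a subsequence there are unit vectors $u=u_m$ with $\|(\lambda+L^*)u\|=o(\lambda)$. When $\lambda+L$ is singular, this uses the Fredholm alternative. The function $u'=-L^*u/\lambda$ satisfies $\|u-u'\|\to0$ and $|u'|\le1/\lambda$. The variance of $\|u'_{\mathbf x}\|_m^2$ is therefore $O(1/(m\lambda^2))$, and so $\|u_{\mathbf x}\|_m\to1$ in probability. Lemma 2.4, applied to the transposed kernel, gives
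$$\mathbb E\|(\lambda+T^*)u_{\mathbf x}\|_m^2\le2\|(\lambda+L^*)u\|^2+12/m=o(\lambda^2).$$
For $c=\lambda(\lambda+T)^{-1}u_{\mathbf x}$ we have
$$\lambda\|u_{\mathbf x}\|_m^2=\langle c,(\lambda+T^*)u_{\mathbf x}\rangle_m .$$
It follows that $\|c\|_m\to\infty$ in probability.

Now apply Lemma 2.3 with $F=K/\lambda$ and $\epsilon=1/6$, noting that $\Lambda(F)\le\lambda^{-2}$. The function $f=U_mu$ satisfies $\tilde f=\mathbf F(0,c)$ and $f_{\mathbf x}=u_{\mathbf x}-c$. By (2.1), there is $v\in\mathcal V$ with $\|\tilde f-\tilde v\|\le\|c\|_m/6$ and $\|v_{\mathbf x}\|_m\le2\|v\|$. Thus
$$\|c\|_m-\|u_{\mathbf x}\|_m\le\|f_{\mathbf x}\|_m\le2\|f\|+\tfrac12\|c\|_m .$$
Hence $\|U_mu_m\|\to\infty$ in probability along the subsequence, a contradiction.

*The logarithm is necessary.* We construct a block diagonal kernel on a countable set. For block $l\ge1$, put $\delta=2^{-l-2}$ and choose $m=m_l$ with $m\lambda_m^2\le\delta(\log m)/10$. Let $n$ be a power of $4$ with $m^{1/5}/4<n\le m^{1/5}$. Take the $m_l$ increasing and so large that
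$$\lambda n\le\delta,\qquad n^2/(\delta^2m)\to0 .$$
Let $W$ be the $n\times n$ tensor power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Its columns are orthogonal, and each sums to $\sqrt n$.

The block has points $a_1,\dots,a_n$ of mass $\delta/n$ each, and points $b_1,\dots,b_n$ of mass $\lambda^2/\delta$ each. Its nonzero kernel values are
$$K(a_i,a_i)=-\lambda n/\delta,\qquad K(a_i,b_j)=-K(b_j,a_i)=W_{ij}.$$
Its total mass is at most $2\delta$. Put the unused mass on one further point $o$ with $K(o,o)=1$.

On block $l$, the operator $L$ is unitarily equivalent to $n$ copies of
$$\lambda_{m_l}\begin{pmatrix}-1&1\\-1&0\end{pmatrix}.$$
This fixed $2\times2$ matrix has no real eigenvalue, so by scaling $\sup_{\mu>0}M(\mu)<\infty$.

Take $y\equiv1$ and sample size $m_l$. Let $\alpha_i,\beta_j$ be the empirical frequencies of $a_i,b_j$. The expected number of missing $b_j$ is $n(1-\lambda^2/\delta)^m\to\infty$. The events $\{\beta_j=0\}$ are pairwise negatively correlated, so by Chebyshev's inequality some $\beta_{j_0}$ vanishes with probability tending to one. Also
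$$\Delta:=\sum_i(1-n\alpha_i/\delta)^2\quad\text{satisfies}\quad\mathbb E\Delta\le n^2/(\delta m)=o(\delta).$$
In particular, all the $a_i$ are observed with probability tending to one.

If the ridge output $f$ is defined, its coefficient at an observed point $x$ is $c(x)=(1-f(x))/\lambda$. The equation at $a_i$ reads
$$(1-n\alpha_i/\delta)(1-f(a_i))+\sum_jW_{ij}\beta_jc(b_j)=1 .$$
Multiply by $W_{ij_0}$ and sum over $i$. The second term disappears, and Cauchy–Schwarz gives $\Delta\sum_i|1-f(a_i)|^2\ge n$. Therefore $\|f-1\|^2\ge\delta/\Delta$, which tends to infinity in probability. So (a) fails. ∎

Accretivity bounds the resolvent of every sample matrix, which gives an estimate without an exceptional event.

**Proposition 3.1.** *Let $K$ be accretive, $0<\lambda\le1$, and $m\lambda^2\ge c_0>0$. With $C$ depending only on $c_0$, the ridge formula satisfies*
$$\mathbb E\|f_{\mathbf z}^\lambda-f_\rho\|^2\le C\Big(\inf_{b\in L^2}\big\{\|f_\rho-Lb\|^2+\lambda^2\|b\|^2\big\}+\sigma^2\frac{1+\mathcal N(\lambda)}m\Big). \tag{3.6}$$

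*Proof.* Draw $n=m+1$ observations, and put $G=(K(x_i,x_j)/(m\lambda))_{i,j\le n}$ and $Q=(I+G)^{-1}$. Accretivity gives $|(I+G)c|^2\ge|c|^2+|Gc|^2$. Hence $\|Q\|\le1$ and $\|QG\|\le1$, and the same argument applies to each principal submatrix of $G$. Block inversion gives
$$|Q_{ii}^{-1}|=\big|1+G_{ii}-G_{i,-i}(I+G_{-i,-i})^{-1}G_{-i,i}\big|\le1+\frac2{m\lambda^2}.$$
It also shows that the estimator $f^{(i)}$ computed without observation $i$ satisfies
$$f_\rho(x_i)-f^{(i)}(x_i)=Q_{ii}^{-1}\Big([Q(f_\rho)_{\mathbf x}]_i+\sum_{j\ne i}Q_{ij}\varepsilon_j\Big).$$
By exchangeability and $I-Q=QG$,
$$\mathbb E\|f_{\mathbf z}^\lambda-f_\rho\|^2\le C\,\mathbb E\Big(\|Q(f_\rho)_{\mathbf x}\|_n^2+\frac{\sigma^2}n\|QG\|_{\rm HS}^2\Big).$$

By Lemma 2.4, $(Lb)_{\mathbf x}=(m\lambda/n)Gb_{\mathbf x}+e$ with $\mathbb E\|e\|_n^2\le6\|b\|^2/n\le C\lambda^2\|b\|^2$. Writing $f_\rho=(f_\rho-Lb)+Lb$ bounds the first term as required.

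For the second term, let $d=\#\{j:s_j>\lambda\}$ and $K_0(x,t)=\sum_{j\le d}s_ju_j(x)v_j(t)$. Split $G=G_0+G_1$ according to $K=K_0+(K-K_0)$. Since $G_0$ has rank at most $d$ and $QG=QG_1$ on $\ker G_0$,
$$\|QG\|_{\rm HS}^2\le d+\|G_1\|_{\rm HS}^2.$$
Bessel's inequality gives $\sum s_j^2u_j(x)^2\le1$, so $\int K_0(x,x)^2d\rho_X\le d$. Therefore
$$\mathbb E\|G_1\|_{\rm HS}^2\le\frac{n^2}{m^2\lambda^2}\sum_{j>d}s_j^2+\frac{2n(1+d)}{m^2\lambda^2}\le C(1+\mathcal N(\lambda)).\qquad∎$$

*Proof of Theorem 1.8(i).* Suppose $m\lambda_m^2\ge c_0$ eventually. The infimum in (3.6) tends to zero. Moreover, $\mathcal N(\lambda_m)/m\le\sum_j\min\{1/m,s_j^2/c_0\}\to0$ by dominated convergence.

Conversely, suppose $\liminf m\lambda_m^2=0$. Choose increasing $m_l\ge4^l$ with $m_l\lambda_{m_l}^2\le8^{-l}$. On $X=\{a_l,b_l:l\ge1\}$, let $K(b_l,a_l)=-K(a_l,b_l)=1$, with all other values zero. Give $b_l$ mass $1/m_l$ and $a_l$ mass $c2^{-l}$, where $c\ge2/3$ normalizes the measure. Take $y\equiv1$. The kernel is accretive and $L$ has dense range.

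At sample size $m_l$, with probability at least $1/4-o(1)$, the point $b_l$ is missing and $a_l$ has frequency at least $2^{-l-1}$. The coefficients at $a_l$ then equal $1/\lambda_{m_l}$. Hence $f_{\mathbf z}^\lambda(b_l)\ge2^{-l-1}/\lambda_{m_l}$, and $\|f_{\mathbf z}^\lambda\|^2\ge2^{l-2}$. ∎

## 4. Learning Rates

We first combine the expansion with the prior condition.

**Proposition 4.1.** *In Theorem 1.5, suppose that $g_\lambda$ has qualification $\nu\ge r$ and that (1.6) holds. Then*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|f_{\mathbf z}^\lambda-f_\rho\|^2\big]\le C\Big(R^2\lambda^{2r}+\frac{R^2+\sigma^2V(H_\lambda)}m\Big). \tag{4.1}$$

*Proof.* Splitting the singular expansion at $\lambda$ gives
$$(LL^*)^{\alpha/2}h=a+Lb,\qquad\|a\|\le R\lambda^\alpha,\qquad\|b\|\le R\lambda^{\alpha-1}. \tag{4.2}$$
Since $\nu\ge k+1$, condition (iv) yields $\|q_\lambda(L)f_\rho\|\le2BR\lambda^r$. By (3.5) and Lemma 2.5, $\|g_\lambda(L)L\|_{\rm HS}^2\le CV(H_\lambda)$. This bounds (1.4).

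For the remainder (1.5), we have
$$\|\lambda(\lambda+L)^{-1}f_\rho\|\le CR\lambda^{\min\{r,1\}},\qquad\frac{\Lambda(H_\lambda)}m\le C\min\Big\{1,\frac1{m\lambda^2}\Big\}.$$
Its first term is thus at most $CR^2\lambda^{2r}$ if $r\le1$, and at most $CR^2/m$ if $r>1$. Its second term is at most $C\sigma^2V(H_\lambda)/m$. ∎

### 4.1. Arbitrary Stable Kernels

*Proof of Theorem 1.7.* Since $2r+p>2$, we have $m\lambda^2/\log m\to\infty$. Lemma 2.5 shows that Theorem 1.5 applies for large $m$ and that $V(H_\lambda)\le C\lambda^{-p}$. Now (4.1) gives the upper bound. Only the upper estimate of $s_j$ was used.

We prove the lower bound for all $r>0$. Take $d$ large and put $\lambda=c_1s_d$ and $P=L(\lambda+L)^{-1}$. Every $f_0$ in the real span of $u_1,\dots,u_d$ equals $Lb$ with $\|b\|\le\|f_0\|/s_d$. By stability,
$$\|(I-P)f_0\|=\lambda\|Pb\|\le Cc_1\|f_0\|.$$
For a small constant $c_1$, it follows that $\|f_0-P^{k+1}f_0\|\le\|f_0\|/2$. The functions $f=P^{k+1}f_0$ therefore form a $d$-dimensional space, and $\|f_0\|\le2\|f\|$.

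Write $f=L^k(Lv)$ with $v=(\lambda+L)^{-k-1}f_0$. Then $Lv=(LL^*)^{\alpha/2}h$ for $h=\sum_js_j^{1-\alpha}\langle v,v_j\rangle u_j$. Since $s^{1-\alpha}\le\lambda^{-\alpha}\max\{s,\lambda\}$,
$$\|h\|\le\lambda^{-\alpha}(\|Lv\|+\lambda\|v\|)\le C\lambda^{-r}\|f\| .$$
Thus the class (1.6) contains a $d$-dimensional ball of radius $cRs_d^r$.

Choose $d=\lceil m^{p/(2r+p)}\rceil$ and $\delta^2=c_2d/m$, with $c_2$ small. Since $s_d^{2r}\asymp d/m$, the class contains $2^d$ functions of norm at most $\delta$ at mutual distances at least $\delta/2$. With $N(0,\sigma^2)$ noise, the pairwise Kullback–Leibler divergences of their sample laws are at most $2c_2d/\sigma^2$. By Fano's inequality [19], every test among them has average error probability at least
$$1-\frac{2c_2d/\sigma^2+\log2}{d\log2}\ge\frac12 .$$
Every estimator therefore has error at least $\delta/4$ with probability at least $1/2$ for one of these functions. ∎

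For the ridge formula, the expansion also determines the exact risk, with no prior condition or assumption on singular values.

**Corollary 4.2.** *Under the hypotheses of Theorem 1.6 and condition (b), suppose $L\ne0$ and $\operatorname{Var}(y\mid x)\equiv\sigma^2>0$. Then, with $\lambda=\lambda_m$,*
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|f_{\mathbf z}^\lambda-f_\rho\|^2\big]=(1+o(1))\Big(\|\lambda(\lambda+L)^{-1}f_\rho\|^2+\frac{\sigma^2}m\|L(\lambda+L)^{-1}\|_{\rm HS}^2\Big).$$

*Proof.* Call the last parenthesis $\mathcal R$. By (1.4), it is the risk of $f_\lambda^\circ$. Since $\|H_\lambda\|_2\ge\|L\|/(\lambda+\|L\|)$, we have $\mathcal R\ge c/m$ and $V(H_\lambda)\le C\|H_\lambda\|_2^2$. Thus (1.5) is $o(\mathcal R)$. Given the inputs, the risk of $f_\lambda^\circ$ is at most $\mathcal R+\sigma^2\Lambda(H_\lambda)/m$, so its contribution from $\mathcal A^c$ is also $o(\mathcal R)$. ∎

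### 4.2. Accretive Kernels

*Proof of Theorem 1.8(ii).* If $2r+p>2$, use the upper bound in Theorem 1.7, which is uniform because $M(\lambda)\le1$. Otherwise $r<1$. Then Proposition 3.1 and (4.2), with $\lambda=m^{-1/2}$, bound the risk by $C(m^{-r}+m^{p/2-1})\le Cm^{-r}$.

For the lower bound, take a block diagonal antisymmetric kernel consisting of a point where $K$ vanishes and the following two families of blocks.

The first family has, for each $n=2^l$, a block on $2n$ points,
$$\begin{pmatrix}0&W\\-W^\top&0\end{pmatrix},$$
where $W$ is an $n\times n$ Hadamard matrix. Spread mass $cn^{1/2-1/p}$ uniformly on this block. These masses are summable because $p<2$, and the remaining mass goes to the null point. The block has $2n$ singular values equal to $cn^{-1/p}/2$. For small $c$, we therefore have $s_j\asymp j^{-1/p}$ and $s_j\le j^{-1/p}$. Section 4.1 gives the lower bound $m^{-2r/(2r+p)}$.

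The second family has, for each $m$, a block on $\{1,\dots,2m\}\sqcup\{-1,1\}^{2m}$ whose nonzero values are
$$K(j,\omega)=-K(\omega,j)=\omega_j .$$
For a sign vector $\omega$, put mass $\delta=1/(2m)$ at $\omega$ and spread the rest uniformly on $\{1,\dots,2m\}$. Let $u(j)=\omega_j/\sqrt{1-\delta}$ and $u(\omega)=0$. On the plane spanned by $u$ and $\mathbf 1_{\{\omega\}}$, the operator $L$ is $s=\sqrt{\delta(1-\delta)}$ times a rotation, and it vanishes on the orthogonal complement. Hence $f_\rho=Rs^ru$ satisfies (1.6), and $s_j\le j^{-1/p}$ for large $m$.

Draw $\omega$ uniformly. With probability at least $1/2$, the point $\omega$ is not sampled. Given such a sample, at least $m$ of its coordinates remain independent uniform signs. Any estimator misses the sign of at least $m/2$ of them with conditional probability at least $1/2$. Its squared error is then at least $R^2s^{2r}/4\asymp m^{-r}$. The larger of the two lower bounds is the stated rate. ∎

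Particular kernels can do better, and Theorem 1.5 detects this. For $K=\mathbf 1_{\{t\le x\}}$ in Example 1.4, we have $\Lambda(H_\lambda)=1/\lambda$, $V(H_\lambda)\le2/\lambda$ when $m\lambda\ge1$, and $s_j=2/((2j-1)\pi)$. Proposition 4.1 and the lower bound of Section 4.1 give the optimal rate $m^{-2r/(2r+1)}$ for every $r>0$.

### 4.3. Sectorial Kernels

Let $K$ be continuous and accretive on a compact metric space. Let $S$ be its symmetric part, with reproducing kernel Hilbert space $\mathcal H_S$ and sections $S_x=S(\cdot,x)$. We call $K$ *sectorial* if $K(x,t)=\langle AS_t,S_x\rangle_S$ for a bounded operator $A$. Fix $\Theta\ge\max\{1,\|A\|\}$. Necessarily $A+A^*=2I$. Mercer kernels are the case $A=I$.

**Corollary 4.3.** *Let $K$ be sectorial. Take either $p=1$, or $0<p<1$ with $s_j=O(j^{-1/p})$. If $2r+p>1$, the following filters, with $\lambda=m^{-1/(2r+p)}$, attain the rate $m^{-2r/(2r+p)}$ under (1.6):*

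- *iterated ridge of order at least $r$;*
- *Landweber iteration, $q_\lambda(w)=(1-\gamma w)^{\lceil1/\lambda\rceil}$, with a suitable step $\gamma>0$ depending only on $\Theta$;*
- *for $r\le2$, the filter $g_\lambda(w)=w/(w^2+\lambda^2)$.*

*Proof.* Put $\Sigma=\int S_x\otimes S_x\,d\rho_X$ and $\ell(x)=\|(\Sigma+\lambda)^{-1/2}S_x\|_S^2\le1/\lambda$. Solving (2.6) gives
$$H_\lambda(x,t)=\langle(\Sigma+\lambda A^{-1})^{-1}S_t,S_x\rangle_S .$$
Since $\operatorname{Re}\langle A^{-1}v,v\rangle_S=\|A^{-1}v\|_S^2\ge\Theta^{-2}\|v\|_S^2$,
$$\big\|(\Sigma+\lambda)^{1/2}(\Sigma+\lambda A^{-1})^{-1}(\Sigma+\lambda)^{1/2}\big\|\le\Theta^2 .$$
Thus $|H_\lambda(x,t)|^2\le\Theta^4\ell(x)\ell(t)$, and the row and column at $x$ have squared norm at most $\Theta^4\ell(x)$. For $m\lambda\ge1$ it follows that
$$\Lambda(H_\lambda)\le\Theta^4/\lambda,\qquad V(H_\lambda)\le2\Theta^4\operatorname{tr}\big(\Sigma(\Sigma+\lambda)^{-1}\big)\le C\lambda^{-p}.$$
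For $p=1$, the last step uses $\operatorname{tr}\Sigma\le1$. For $p<1$, the nonzero eigenvalues of $\Sigma$ are those of $(L+L^*)/2$, and the $j$th is at most $s_j$ by the min–max principle.

It remains to check Definition 1.1 for the last two filters. The numerical range of $L$ lies in $\{|\arg w|\le\theta\}$, where $\theta=\arccos(1/\Theta)$. Choose $\theta<\theta'<\pi/2$ and
$$\Omega=\{0<|w|<2,\ |\arg w|<\theta'\}\cup\{|w|<\lambda/2\}.$$
Condition (i) is clear. Condition (ii) holds because the resolvent norm is at most the reciprocal of the distance to the numerical range.

With $\gamma=\frac12\cos\theta'$, the Landweber residual is at most $Ce^{-c|w|/\lambda}$ on $\partial\Omega$. This gives (iii), and Cauchy's formula gives (iv) for every fixed $\nu$. The last filter has $|q_\lambda(w)|\le C\min\{1,\lambda^2/|w|^2\}$ on $\partial\Omega$, which gives (iii). The factorization $q_\lambda(L)=\lambda^2(L+i\lambda)^{-1}(L-i\lambda)^{-1}$ gives qualification $2$. Since $m\lambda/\log m\to\infty$, Proposition 4.1 completes the proof. ∎

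For Mercer kernels, these are the three types of filter considered in [1], after a change of parameter. With $p=1$, the error in norm is $m^{-r/(2r+1)}$, in place of $m^{-r/2}$ in [1] for $r\le1/2$. That improvement is already known [5]. What is new is that the same rates hold for sectorial kernels without symmetry, whereas over all accretive kernels the best possible squared rate is $m^{-2r/\max\{2,2r+p\}}$.

Three restrictions remain. Theorem 1.6 does not decide the borderline $m\lambda_m^2\asymp\log m$. Our filters are holomorphic, which excludes a general spectral cut-off. Finally, our rates impose the prior condition on $f_\rho$ itself, whereas [1] imposes it on the projection of $f_\rho$; Theorems 1.5 and 1.6 need no prior condition.

## References

[1] Y. Zhu and H. Sun, "Consistency analysis of spectral regularization algorithms," *Abstract and Applied Analysis*, vol. 2012, Article ID 436510, 2012.

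[2] F. Bauer, S. Pereverzev, and L. Rosasco, "On regularization algorithms in learning theory," *Journal of Complexity*, vol. 23, pp. 52–72, 2007.

[3] A. Caponnetto and E. De Vito, "Optimal rates for the regularized least-squares algorithm," *Foundations of Computational Mathematics*, vol. 7, pp. 331–368, 2007.

[4] G. Blanchard and N. Mücke, "Optimal rates for regularization of statistical inverse learning problems," *Foundations of Computational Mathematics*, vol. 18, pp. 971–1013, 2018.

[5] J. Lin, A. Rudi, L. Rosasco, and V. Cevher, "Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces," *Applied and Computational Harmonic Analysis*, vol. 48, pp. 868–890, 2020.

[6] H. Zhang, Y. Li, and Q. Lin, "On the optimality of misspecified spectral algorithms," arXiv:2303.14942.

[7] Y. Li, W. Gan, Z. Shi, and Q. Lin, "Generalization error curves for analytic spectral algorithms under power-law decay," *Applied and Computational Harmonic Analysis*, vol. 87, Article 101920, 2027.

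[8] Y. Li, Y. Cheng, Z. Chen, and Q. Lin, "Risk equivalence between RKHS regression and sequence models for Lipschitz spectral algorithms," arXiv:2609.08817.

[9] H. Sun and Q. Wu, "Least square regression with indefinite kernels and coefficient regularization," *Applied and Computational Harmonic Analysis*, vol. 30, pp. 96–109, 2011.

[10] Z.-C. Guo and L. Shi, "Optimal rates for coefficient-based regularized regression," *Applied and Computational Harmonic Analysis*, vol. 47, pp. 662–701, 2019.

[11] M. He, F. He, L. Shi, X. Huang, and J. A. K. Suykens, "Learning with asymmetric kernels: least squares and feature interpretation," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 45, 2023.

[12] R. Plato, "Converse results, saturation and quasi-optimality for Lavrentiev regularization of accretive problems," arXiv:1607.04879.

[13] P. D. Lax and R. D. Richtmyer, "Survey of the stability of linear finite difference equations," *Communications on Pure and Applied Mathematics*, vol. 9, pp. 267–293, 1956.

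[14] P. M. Anselone, *Collectively Compact Operator Approximation Theory and Applications to Integral Equations*, Prentice-Hall, 1971.

[15] J. A. Tropp, "Norms of random submatrices and sparse approximation," *Comptes Rendus Mathématique*, vol. 346, pp. 1271–1274, 2008.

[16] T. Zhang, "Leave-one-out bounds for kernel methods," *Neural Computation*, vol. 15, pp. 1397–1437, 2003.

[17] R. I. Oliveira, "Sums of random Hermitian matrices and an inequality by Rudelson," *Electronic Communications in Probability*, vol. 15, pp. 203–212, 2010; arXiv:1004.3821.

[18] W. Rudin, *Functional Analysis*, 2nd edition, McGraw-Hill, 1991.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
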